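\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Why Do the Inputs Control the Trace of the Fisher Information?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Yang, Mao and Chaudhari, which bounds the traces of the Fisher Information Matrix (FIM) and the Gauss-Newton matrix of a deep classifier using the trace of the input correlation matrix. The proof has two steps. The derivative of a network along one of its layers is again a network, so its size is at most a product of norms. The curvature of the softmax has trace less than one, so nothing else about the network is needed. For $m$ classes, this argument lowers the constant for the FIM from $2m$ to $1-1/m$, which is optimal. It also gives the accompanying bound on the eigenvalues of each layer's block.
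\end{abstract}

\section{Introduction}
\label{s:intro}

Take a ReLU network with ten classes whose $L+1$ weight matrices all equal the identity, and feed it the unit vector with equal positive entries. It predicts the uniform distribution. Each layer contributes $0.9$ to the trace of the Fisher Information Matrix (FIM), for a total of $0.9(L+1)$. Here $0.9$ is the total variance of a one-hot label drawn from the prediction. That variance stays below one however many classes there are.

\citet{yang2022} bound this trace for every network in terms of its inputs and the norms of its layers. The bound is the main theorem in their study of ``sloppy'' eigenspectra, i.e., those spread over many orders of magnitude. For the network above it gives $20(L+1)$. Their proof follows the activations up the network, follows the gradient of each logit down, joins the two with a Kronecker product, and adds over the logits.

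The example suggests doing the sum over classes inside the softmax, where it is a variance. This paper shows that most of the proof then disappears, and that the example is the worst case.

\subsection{Contributions}

\begin{enumerate}[label=(\arabic*),wide,labelindent=0pt,itemsep=0.1em]
\item We give a \textbf{self-contained proof of the trace bound in two steps, with no auxiliary lemma} (Appendix~\ref{s:app:main}). It has the same hypotheses as the original. It uses no backward recursion, activation correlations, Kronecker products or semi-definite comparisons, and it treats the FIM and the Gauss-Newton matrix together.

\item The proof gives the \textbf{optimal constant}, $1-1/m$ in place of $2m$ for the FIM.

\item The formula in the first step also \textbf{bounds every eigenvalue of each layer's block}, which recovers the companion results of \citet{yang2022}.
\end{enumerate}

\section{Background}
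\label{s:background}

A network with weights $w=(w^0,\ldots,w^L)$, where $w^k\in\R^{d_{k+1}\times d_k}$ and $d_{L+1}=m$, maps an input $x$ to logits $z\in\R^m$ by
\[
h^0=x,\qquad u^k=w^{k-1}h^{k-1},\quad h^k=\sigma(u^k)\quad(1\le k\le L),\qquad z=w^Lh^L.
\]
It predicts class $y$ with probability $p_y=e^{z_y}/\sum_i e^{z_i}$. As in \citet{yang2022}, $\sigma$ is applied to each coordinate, vanishes at zero and has derivative bounded by $a>0$. Thus
\begin{equation}
|\sigma(t)|\le a|t|\quad\text{and}\quad|\sigma'(t)|\le a\qquad\text{for all }t.
\label{eq:sigma}
\end{equation}
At a kink, such as that of the ReLU, $\sigma'$ may be given any value in $[-a,a]$, and derivatives of the network are those given by the chain rule.

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_2$ for the operator norm and $\norm{\cdot}_F$ for the Frobenius norm. The parameters are the entries of the matrices $w^k$, listed row by row. The Jacobian of $z$ with respect to them is $J=[J_0,\ldots,J_L]$, so $J_k\Delta\in\R^m$ is the derivative of $z$ when $w^k$ moves in the direction of a matrix $\Delta$. The expectation $\E$ is over any data distribution with $\E\norm{x}^2<\infty$, e.g., the uniform distribution on a training set.

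\paragraph{FIM and Gauss-Newton matrix}
These are, respectively,
\[
F=\E\sum_{i=1}^m p_i\,(\nabla_w\ln p_i)(\nabla_w\ln p_i)^\top,
\qquad
\tilde H=\frac{1}{\ln 2}\,\E\big[J^\top(-\nabla_z^2\ln p_y)\,J\big],
\]
where $y$ is the label of $x$. The factor $1/\ln2$ is present because \citet{yang2022} measure the loss in bits.

\subsection{The Trace Bound}

Set
\[
K(w)=a^{2L}\sum_{k=0}^L\ \prod_{j\ne k}\norm{w^j}_2^2 .
\]
The theorem of \citet[Section 3.1]{yang2022} states that, for all weights,
\begin{equation}
\max\{\tr F,\ \tr\tilde H\}\le 2m\,K(w)\,\tr\E[xx^\top].
\label{eq:original}
\end{equation}
They write $K(w)$ as $a^{2L}\prod_j\norm{w^j}_2^2\,\sum_j\norm{w^j}_2^{-2}$. The form above is the same quantity, and remains defined when a layer is zero.

\section{Theoretical Results}
\label{s:results}

We state the trace bound and explain its proof (Section~\ref{s:trace}), extend it to eigenvalues (Section~\ref{s:blocks}), and look at two special cases (Section~\ref{s:special}). The proofs are in Appendix~\ref{s:app:proofs}.

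\subsection{One Forward Pass Bounds Both Traces}
\label{s:trace}

\begin{theorem}[Trace bound with the optimal constant]
\label{thm:main}
For all weights, $\tilde H=F/\ln2$ and
\begin{equation}
\tr F\ \le\ K(w)\,\E\big[(1-\norm{p}^2)\norm{x}^2\big]\ \le\ \Big(1-\frac1m\Big)K(w)\,\tr\E[xx^\top].
\label{eq:main}
\end{equation}
Since $1/\ln 2<2$, the bound \eqref{eq:original} follows, even without its factor $m$.
\end{theorem}

The proof reads $J_k\Delta$ as the output of a second network on the same input $x$. In that network $\Delta$ takes the place of $w^k$, and each later nonlinearity is replaced by multiplication with its slope. By \eqref{eq:sigma}, the nonlinearities and their replacements both stretch a vector by at most $a$. The layers below and above $k$ are therefore covered by a single product of norms.

\begin{remark}[Why is the proof shorter?]
\label{rem:shorter}
Up to the factor $\ln 2$, both traces equal $\E\sum_k\tr(CJ_kJ_k^\top)$ with $C=\diag(p)-pp^\top$. There are two ways to separate the factors:
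\[
\tr(CJ_kJ_k^\top)\le\norm{C}_2\,\norm{J_k}_F^2
\qquad\text{or}\qquad
\tr(CJ_kJ_k^\top)\le(\tr C)\,\norm{J_k}_2^2 .
\]
The original proof takes the first. It needs the Frobenius norm of $J_k$, which it obtains one logit at a time from two lemmas, and it pays a factor $m$ for the sum. We take the second. The trace of $C$ is $1-\norm{p}^2$, and an operator norm can be bounded by looking at one direction $\Delta$ at a time, which requires only a forward pass.
\end{remark}

\subsection{The Same Pass Bounds the Eigenvalues of Each Block}
\label{s:blocks}

Starting the forward pass at $h^k$ instead of $x$ gives the following.

\begin{lemma}[Each block is dominated by the correlation of its activations]
\label{lem:blocks}
Let $F_k$ be the diagonal block of $F$ for layer $k$, and let $B_k=a^{2(L-k)}\prod_{j>k}\norm{w^j}_2^2$. In the positive semi-definite order,
\[
2F_k\ \preceq\ \sum_{i=1}^m\E\big[(\nabla_{w^k}z_i)(\nabla_{w^k}z_i)^\top\big]\ \preceq\ B_k\;I_{d_{k+1}}\otimes\E\big[h^k(h^k)^\top\big].
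\]
The same inequalities hold between the $r$-th largest eigenvalues of these matrices, for every $r$.
\end{lemma}

Keeping one term of the middle sum gives the eigenvalue lemma of \citet[Section 3.1]{yang2022}. The outer inequality gives their corollary on the blocks of $F$ and $\tilde H$, with constants $1/2$ and $1/(2\ln2)$ in place of $2m$.

\subsection{Special Cases: Equality and Shared Weights}
\label{s:special}

\begin{remark}[The constant cannot be lowered]
\label{rem:sharp}
For any $L$, $m$, $a$ and any positive values of the norms $\norm{w^j}_2$, there is a network and a nonzero input for which both inequalities in \eqref{eq:main} are equalities. The network in Section~\ref{s:intro} is one instance.
\end{remark}

\begin{remark}[What changes for convolutions?]
\label{rem:conv}
Theorem~\ref{thm:main} allows $w^k$ to be the matrix of a convolution. Like the original proof, it differentiates with respect to the entries of that matrix. If one instead differentiates with respect to a shared filter with $s$ taps ($s=9$ for a $3\times3$ filter), the same proof applies with the $k$-th term of $K(w)$ multiplied by $s$. The factor is necessary: in this parameterization even \eqref{eq:original} can fail when $s\ge9$.
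\end{remark}

\section{Related Work}
\label{s:related}

\noindent\textbf{Sensitivity of a network to its weights.}
We know of no published proof of \eqref{eq:original} other than the original. The closest argument is that of \citet[Algorithm 1]{bethune2024}, who bound per-sample gradients for private training. They propagate bounds on activations forward, propagate bounds on gradients backward, and join them through a bound on each layer's Jacobian. Applied to each input separately, with the Lipschitz constant $\sqrt2$ of the cross-entropy, this would give $\tr F\le2K(w)\tr\E[xx^\top]$. So the removal of $m$ is already implicit in their work. Our proof replaces the two recursions and the joining step by one product, and reaches the optimal constant. The factor for shared filters in Remark~\ref{rem:conv} also appears in their paper.

\citet[Lemma 2]{neyshabur2018} bound the effect of a finite perturbation of all layers of a ReLU network, by an induction that tracks the accumulated error. Our first step is the infinitesimal, one-layer form of their estimate, in which no error accumulates. Viewing a derivative as a forward pass through a linearized network is a classical idea \citep{simard1992,pearlmutter1994}.

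\medskip
\noindent\textbf{FIM and Gauss-Newton matrices of deep networks.}
It is well known that these matrices agree for the softmax cross-entropy \citep{martens2020}, and the inequality $C\preceq I/2$ used for Lemma~\ref{lem:blocks} follows from a bound of \citet{bohning1992}. We derive both below. \citet[Theorem 1 and Corollary 6]{sun2026} records that $\tr C=1-\norm{p}^2$ and bounds $\tr F$ by a probability-weighted sum of squared logit gradients. Combining this with the two lemmas of \citet{yang2022} would also remove $m$, but would keep the longest part of their proof. For linear networks with the squared loss, \citet{singh2026} describe how the trace and the eigenvalues of the Gauss-Newton matrix depend on the data.

\section{Discussion}
\label{s:discussion}

The trace bound rests on two facts: the derivative of a network is a network, and a one-hot label has total variance less than one. Neither fact is new. Our contribution is to show that they make up the whole proof and that together they lose nothing in the worst case. Any improvement on \eqref{eq:main} must therefore use more about the network than the operator norms of its layers, the slope bound $a$ and the number of classes.

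\appendix

\section{Proofs of the results in Section~\ref{s:results}}
\label{s:app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{s:app:main}

\paragraph{Step 1: the network.}
Let $D^j=\diag(\sigma'(u^j))$. By the chain rule,
\begin{equation}
J_k\Delta=(w^LD^L)\cdots(w^{k+1}D^{k+1})\;\Delta\;
\underbrace{\sigma\big(w^{k-1}\cdots\sigma(w^0x)\cdots\big)}_{h^k},
\label{eq:pass}
\end{equation}
where the product to the left of $\Delta$ is empty if $k=L$. Here $x$ passes through $\Delta$, through each $w^j$ with $j\ne k$, and through $L$ maps of the form $\sigma$ or $D^j$. By \eqref{eq:sigma}, each of these $L$ maps multiplies the length of a vector by at most $a$. Hence
\begin{equation}
\norm{J_k\Delta}\le a^L\,\norm{x}\,\norm{\Delta}_2\prod_{j\ne k}\norm{w^j}_2 .
\label{eq:gain}
\end{equation}
As $\norm{\Delta}_2\le\norm{\Delta}_F$, this gives $\sum_k\norm{J_k}_2^2\le K(w)\norm{x}^2$.

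\paragraph{Step 2: the softmax.}
Let $r_i=e_i-p$, where $e_i$ is the $i$-th standard basis vector. Differentiating $\ln p_y=z_y-\ln\sum_ie^{z_i}$ gives $\nabla_z\ln p_y=r_y$ and, for every label $y$,
\begin{equation}
-\nabla_z^2\ln p_y=\diag(p)-pp^\top=\sum_ip_i\,r_ir_i^\top .
\label{eq:softmax}
\end{equation}
So $F$ and $(\ln2)\tilde H$ both equal $\E\sum_ip_i(J^\top r_i)(J^\top r_i)^\top$. The trace of \eqref{eq:softmax} is $\sum_ip_i\norm{r_i}^2=1-\norm{p}^2$, and therefore
\begin{equation}
\tr F=\E\sum_{k,i}p_i\norm{J_k^\top r_i}^2
\le\E\Big[\sum_k\norm{J_k}_2^2\,\sum_ip_i\norm{r_i}^2\Big]
\le K(w)\,\E\big[\norm{x}^2(1-\norm{p}^2)\big].
\label{eq:trace}
\end{equation}
Finally, $\norm{p}^2\ge1/m$ and $\E\norm{x}^2=\tr\E[xx^\top]$. \qed

\subsection{Proof of Lemma~\ref{lem:blocks}}

We compare quadratic forms at a matrix $\Delta$. Put $v=J_k\Delta$. The three forms are, in order,
\[
2\,\E[v^\top Cv],\qquad\E\norm{v}^2,\qquad B_k\,\E\norm{\Delta h^k}^2,
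\]
where $C=\diag(p)-pp^\top$. Equation \eqref{eq:pass} gives $\norm{v}^2\le B_k\norm{\Delta h^k}^2$. Also
\[
v^\top Cv=\sum_{i<j}p_ip_j(v_i-v_j)^2\le2\sum_{i<j}p_ip_j(v_i^2+v_j^2)=2\sum_ip_i(1-p_i)v_i^2\le\tfrac12\norm{v}^2 .
\]
The claim about eigenvalues follows from the min-max principle. \qed

\subsection{Calculation for Remark~\ref{rem:sharp}}

Let all widths be $m$, let $\sigma(t)=a\max(t,0)$ and $w^j=b_jI$ with $b_j>0$, and let $x$ be a positive multiple of the all-ones vector $\one$. All the $u^j$, and $z$, are then positive multiples of $\one$. Thus $D^j=aI$ and $\norm{p}^2=1/m$. Equation \eqref{eq:pass} becomes $J_k\Delta=c_k\Delta x$ with $c_k=a^L\prod_{j\ne k}b_j$. So $J_k^\top r_i$ is the matrix $c_kr_ix^\top$, whose Frobenius norm is $c_k\norm{r_i}\norm{x}$. Since $\sum_kc_k^2=K(w)$, the equality in \eqref{eq:trace} gives $\tr F=(1-1/m)K(w)\norm{x}^2$.

\subsection{Calculation for Remark~\ref{rem:conv}}

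A convolution with zero or circular padding has the form $w^k=\sum_{t=1}^s\theta_t\otimes T_t$. Here $\theta_t$ mixes the channels, and $T_t$ is a shift, possibly subsampled, with $\norm{T_t}_2\le1$. Moving the filter in the direction $\delta=(\delta_t)$ moves $w^k$ in the direction $\Delta=\sum_t\delta_t\otimes T_t$, and
\[
\norm{\Delta}_2\le\sum_t\norm{\delta_t}_F\le\sqrt s\,\norm{\delta}.
\]
Substituting this in \eqref{eq:gain} multiplies the $k$-th term of $K(w)$ by $s$. Step 2 is unchanged.

To see that the factor is needed, take a ReLU network with $L=1$, $m=2$ and $x=\one/\sqrt s\in\R^s$. Let $w^0$ be the one-channel circular convolution whose $s$ taps all equal $\tau/s>0$, and let $w^1=vx^\top$ with $v=(1,-1)^\top/\sqrt2$. Then $K(w)=1+\tau^2$. For nearby filters $z=(\sum_t\theta_t)v$, so each tap contributes $v^\top Cv=2p_1p_2$ to the trace of the FIM. As $\tau\to0$, these contributions add up to $s/2$ in the limit, while the right-hand sides of \eqref{eq:main} and \eqref{eq:original} tend to $1/2$ and $4$.

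\end{document}
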